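# One-sided Matrix Completion from One Observation Per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion asks for the rowspace and the second-moment matrix of a tall rank-$r$ matrix $X\in\mathbb R^{m\times d}$ that is too sparsely observed to be completed. Existing guarantees rely on rows with at least two observed entries, since otherwise no two columns are ever seen together. We show that for a generic distribution of rows, *one* observation per row is enough, provided that the number of columns passes the threshold
$$D_r=\tfrac12\Big[\tbinom{2r+2}{r}-r^2-1\Big].$$
For $d\ge D_r+1$ the column marginals determine the rowspace and all correlations, and for $d\ge D_r$ they leave finitely many possibilities. For $r<d<D_r$ and regular row distributions, a continuum of rowspaces produces exactly the same marginals. For $d\ge r^{O(r)}$ we give a polynomial-time spectral estimator of $\frac1mX^TX$ with entrywise mean squared error $O(d/m)$, where the constant depends on the rank and a condition number. As $d$ and $m/d$ grow, the whole matrix can be estimated up to the order of its rows.

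## 1 Introduction

A low-rank matrix can be completed from a small random sample of its entries (Candès & Recht, 2009), but only if each row has at least as many observations as the rank. Cao, Liang & Valiant (2023) asked what can still be learned below that level. For a rank-$r$ matrix $X\in\mathbb R^{m\times d}$ with enough rows, they showed that two random entries per row suffice to estimate $\Theta^*=\frac1mX^TX$, and with it the rowspace. Some data are sparser still. A destructive assay measures one property of each specimen, and a pop-up survey puts one question to each visitor. If no two columns are ever observed in the same row, can we learn how the columns are related?

We show that we generically can, and we determine to within one column when. The largest recoverable rank is $(\frac12+o(1))\log_2d$. For fixed rank and conditioning, $O(d)$ rows suffice, which is a constant number of observations per column. With many columns we can estimate everything about $X$ except the order of its rows.

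One observation per row is usually regarded as hopeless, because the data then depend only on the $d$ column marginals. Gonen et al. (2016) give a counterexample: the uniform distributions on $\{\pm(1,1)\}$ and on $\{\pm(1,-1)\}$ have the same marginals and orthogonal rowspaces. Gaussian rows also fail, since their marginals reveal only means and variances.

These examples are degenerate. Write $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. The $t$th moment of column $j$ is $p_t(v_j)$, where $p_t(v)=\frac1m\sum_i\langle u_i,v\rangle^t$ is *the same polynomial for every column*. The moment vectors of all columns therefore lie on one $r$-dimensional variety. Enough points determine this variety, and a generic such variety determines its parametrization up to a linear map. That locates every $v_j$.

Our estimator turns this into linear algebra. Entrywise products of the observed moment vectors span the values, at the unknown points $v_j$, of all homogeneous polynomials of a large degree $N$. The same holds in degree $N+1$. The rowspace is the set of vectors that multiply the first space into the second, and it is the kernel of an explicit matrix.

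The closest earlier work is on planar tomography with unknown view angles (Goncharov, 1988; Basu & Bresler, 2000), which uses the same moment identities for $r=2$. We treat every rank, find the threshold, and prove the matching impossibility result.

## 2 Main Result

**Notation:** We write $[d]=\{1,\dots,d\}$, $\odot$ for the entrywise product, $A^+$ for the pseudoinverse, and $\|A\|_{\max}$ for the largest absolute entry. A *form* is a homogeneous polynomial in $z=(z_1,\dots,z_r)$. The space $S_t$ of forms of degree $t$ has dimension $s_t=\binom{r+t-1}{t}$, and $\mathcal P_L=S_1\times\dots\times S_L$. A statement holds for *generic* parameters if it holds outside the zero set of some nonzero polynomial. Throughout, $r$ is known and $2\le r<d$.

Let $X=UV^T$, where $U$ has rows $u_i\in\mathbb R^r$ and $V$ has rows $v_j\in\mathbb R^r$. For each $i$ we observe $(a(i),X_{i,a(i)})$, with the $a(i)$ i.i.d. uniform on $[d]$ and independent of $X$.

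We first ask what unlimited data would reveal. A *model* $(\mu,V)$ draws the $u_i$ i.i.d. from a distribution $\mu$ on $\mathbb R^r$. Its rowspace is the column span of $V$, its *marginals* are the laws of $\langle u,v_j\rangle$, and its *moment forms* are
$$p_t(v)=\int\langle u,v\rangle^t\,d\mu(u)\in S_t .$$
Call $\mu$ *regular* if it has a continuous density $f$ such that $\{f>0\}$ is a bounded convex set with $C^1$ boundary. Let
$$D_r=\frac12\left[\binom{2r+2}{r}-r^2-1\right].$$

**Theorem 2.1 (Threshold).** *Let $(\mu,V)$ be a model for which $(p_1,\dots,p_{r+2},V)$ is generic. Call any model compatible if its marginals have the same first $r+2$ moments as those of $(\mu,V)$.*

*(a) If $d\ge D_r+1$, every compatible model has the same rowspace and the same joint moments up to order $r+2$. If $\mu$ has bounded support, moment matching over a compact parameter set containing the truth estimates these with error $O_P(m^{-1/2})$.*

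*(b) If $d\ge D_r$, there are only finitely many possibilities for the rowspace and these joint moments of a compatible model.*

*(c) If $d<D_r$ and $\mu$ is regular, there is a continuum of rank-$r$ models with distinct rowspaces and exactly the same marginals as $(\mu,V)$. The observations have the same law under all of them, for every $m$.*

The competing models in (a) and (b) need not be generic.

Next we give an efficient estimator. Here $X$ is a fixed rank-$r$ matrix with $\|X\|_{\max}^2\le\alpha$, and $\mu$ is the empirical distribution of the $u_i$. We describe the case $\alpha=1$; in general, divide $X$ by $\sqrt\alpha$ and multiply the output by $\alpha$. The column moments and their unbiased estimates are
$$y_{jt}=\frac1m\sum_{i}X_{ij}^t=p_t(v_j),\qquad \hat y_{jt}=\frac dm\sum_{i:\,a(i)=j}X_{ij}^t .$$
Write $y_j=(y_{jt})_t$, and define kernels by
$$K_0=1,\qquad K_\ell(y,y')=\sum_{t=1}^{\ell}y_ty'_t\,K_{\ell-t}(y,y').$$
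Fix an even integer $N\ge2$ and a number $n\le d$, and call the first $n$ columns *anchors*. The estimator $\hat\Theta$ is the output of the following steps, run with $\hat y$ in place of $y$.

1. Let $G_\ell=[K_\ell(y_j,y_l)]_{j,l\le n}$, and let $\Pi$ project onto the top $s_{N+1}$ eigenvectors of $G_{N+1}$. Let $B\in\mathbb R^{n\times r}$, with rows $b_l$, hold the bottom $r$ orthonormal eigenvectors of
$$M=(I-\Pi)\odot G_N .$$
2. Let $\Sigma$ be a symmetric matrix minimizing $\sum_{l\le n}(b_l^T\Sigma b_l-y_{l2})^2$.
3. Let $\Lambda=\operatorname{diag}(y_{l2}^{N/2})_{l\le n}$. For each $j\in[d]$, let $k_j=[K_{N+1}(y_l,y_j)]_{l\le n}$ and compute the column factor
$$v_j=y_{j2}^{-N/2}\,B^T\Lambda\,(\Pi G_{N+1})^+k_j,$$
with $v_j=0$ if $y_{j2}=0$.
4. Output the entries $v_j^T\Sigma v_l$, clipped to $[-1,1]$.

Call $X$ *generating* if the following hold.

- **(G1)** For $\ell\in\{N,N+1\}$, the products $p_{t_1}\cdots p_{t_k}$ with $t_1+\dots+t_k=\ell$ span $S_\ell$.
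- **(G2)** The vectors $v_1,\dots,v_n$ are nonzero, and no nonzero form of degree at most $2N+1$ vanishes at all of them.

To measure conditioning, run the steps on the exact moments. Let $\gamma$ be the minimum of $1$ and the smallest nonzero singular values of $G_{N+1}$, of $M$, of $\Sigma$, and of the map $A\mapsto(b_l^TAb_l)_{l\le n}$ on symmetric matrices.

**Theorem 2.2 (Efficient estimation).** *(a) For $N=6r^5$ and $n=s_{2N+1}=r^{O(r)}$, conditions (G1) and (G2) hold for generic $(p_1,\dots,p_{N+1},v_1,\dots,v_n)$.*

*(b) Suppose that $X$ is generating for the chosen $N$ and $n$, and let $\kappa=(n/\gamma)^{cN}$ for a suitable universal constant $c$. Then for all $j,l\in[d]$,*
$$\mathbb E\,(\hat\Theta_{jl}-\Theta^*_{jl})^2\le\kappa\,\alpha^2\,\frac dm .$$
*Moreover, for any $\delta>0$, with probability at least $1-e^{-\delta}$,*
$$\|\hat\Theta-\Theta^*\|_{\max}^2\le\kappa\,\alpha^2\,\frac{d(\log d+\delta)}{m}.$$

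The estimator uses eigendecompositions of order at most $d$ and $\operatorname{poly}(m,d)$ further arithmetic operations, with an exponent that does not depend on $r$. The theorem has two corollaries.

**Corollary 2.3 (Rowspace recovery).** *In the setting of Theorem 2.2(b), let $Q$ and $\hat Q$ hold the top $r$ eigenvectors of $\Theta^*$ and $\hat\Theta$, and let $\lambda_r$ be the $r$th eigenvalue of $\Theta^*$. Then*
$$\mathbb E\min_{O^TO=I_r}\|\hat QO-Q\|_F^2\le8\kappa\left(\frac{d\alpha}{\lambda_r}\right)^2\frac dm .$$

An individual row cannot be estimated from one entry. The unordered collection of rows can.

**Corollary 2.4 (Recovery up to row order).** *Fix $r,N,n$ and a sequence $v_1,v_2,\dots$ on which no nonzero form vanishes identically. Consider generating matrices with column factors $v_1,\dots,v_d$, with $\alpha=1$, and with $\gamma$ bounded away from zero. There is an estimator $\hat X$ such that, as $d\to\infty$ and $m/d\to\infty$,*
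$$\mathbb E\min_{\pi}\frac1{md}\sum_{i,j}\big(\hat X_{ij}-X_{\pi(i),j}\big)^2\to0,$$
*where $\pi$ ranges over permutations of $[m]$.*

### 2.1 Interpreting the bounds

The threshold grows as $D_r\sim2\cdot4^r/\sqrt{\pi r}$. Its first values are as follows.

| Rank $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $D_r$ | 5 | 23 | 96.5 | 383 | 1483 |
| Columns sufficient for uniqueness | 6 | 24 | 98 | 384 | 1484 |

- **The constant does not grow with $d$.** The number $\gamma$ depends only on $N+1$ moments of the anchors, and the other columns need only be bounded. Conditions (G1) and (G2) are open, and the four ranks in the definition of $\gamma$ are constant under them, so $\gamma$ is continuous there. For i.i.d. rows from a bounded generic model, it thus converges to a positive limit.
- **Comparison with two observations.** Cao et al. obtain mean squared error $O(\alpha^2rd\log d/m)$. Theorem 2.2 matches this dependence on $d$ and $m$, entry by entry. Their bound holds for every bounded rank-$r$ matrix and is far better in $r$.
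- **Other sampling patterns.** Suppose that the rows reveal i.i.d. random sets of columns, containing column $j$ with known probability $q_j\ge q$. Replace $d$ by $1/q_j$ in $\hat y_{jt}$. The same proof gives Theorem 2.2(b) with $1/(qm)$ in place of $d/m$, whichever columns occur together.
- **Symmetric rows.** If $u$ and $-u$ have the same law, negating one column changes no marginal. Some genericity is therefore necessary.

Specific models can be checked with an explicit condition. Call $P=(p_1,\dots,p_L)$ *separating* if its components have no common zero in $\mathbb C^r\setminus\{0\}$ and, for generic $v\in\mathbb C^r$, the only complex solution of $P(w)=P(v)$ is $w=v$.

**Proposition 2.5.** *Suppose that the first $L$ moment forms of $\mu$ are separating, $d\ge\binom{r+L}{r}$, and $V$ is generic. Then the first $L$ marginal moments determine, among all models, the rowspace and the joint moments up to order $L$. The hypothesis on $\mu$ holds with $L=2r$ for every Dirichlet distribution with distinct parameters.*

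## 3 Warmup: rank two

This section gives a heuristic count and a first example of the estimator. Let $r=2$. After a linear change of the coordinates $(a,b)$, we may take $p_1=a$ and $p_2=ca^2+b^2$. The first two moments of column $j$ then give
$$v_j=\Big(y_{j1},\ \pm\sqrt{y_{j2}-c\,y_{j1}^2}\Big).$$
Each column supplies one more equation, $p_3(v_j)=y_{j3}$. The continuous unknowns are $c$ and the four coefficients of $p_3$. So five columns should leave finitely many solutions, and a sixth should select one. Higher moments should not help with fewer columns, since $p_4$ already has five free coefficients.

In general, $T$ moments give $Td$ equations. There are $\binom{r+T}{r}-1+rd-r^2$ unknowns after removing linear changes of coordinates. The equations first catch up with the unknowns at $d=D_r$, using $T=r+2$.

For the estimator, note that binary quartics form a five-dimensional space, and we have five products of degree four: $p_1^4,\ p_1^2p_2,\ p_2^2,\ p_1p_3,\ p_4$. They span $S_4$ when $(p_1,p_2,p_3,p_4)=(a,b^2,b^3,a^3b)$, and in this example the products of degree five span $S_5$. Hence (G1) holds generically with $N=4$, and ten anchors suffice.

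## 4 Proof sketch

### 4.1 Outline

The count above leaves three gaps.

(a) *Rigidity* (Section A.3). The data lie on the image of $P$, which might have several parametrizations. We show that the polynomial ring is the integral closure of $\mathbb C[p_1,\dots,p_L]$, which forces every reparametrization to be linear.

(b) *Interpolation* (Section A.4). The equations from different columns might be redundant. We show that each column imposes two new conditions until $P$ is determined.

(c) *Matching marginals* (Section A.5). Below the threshold, a second solution of the moment equations might not come from a probability distribution with the right marginals. We construct one.

### 4.2 Interpolation

With $r+2$ moments, the image of $P$ has codimension two. Its infinitesimal deformations form a $2D_r$-dimensional space of pairs of polynomials, and each column requires such a pair to vanish at a point. If a column imposes only one condition too early, then more than half of this space must consist of rational multiples of a single pair. We rule that out by studying the linear relations among the gradients $\nabla p_t$.

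### 4.3 Matching marginals

We move the $v_j$ slightly along a curve of solutions and repair the density in three steps. We move the extreme caps of its support so that the ends of each marginal match. We then correct the low moments with a polynomial bump. Finally we correct each marginal with a function whose other $d-1$ marginals vanish.

## 5 Related Work

**One-sided matrix completion.** Cao et al. (2023) analyze two entries per row, and Zhang et al. (2026) analyze Bernoulli sampling with at least two entries per row on average. Montanari & Sun (2018) and Cai et al. (2021) study spectral methods for unbalanced matrices. All of these learn correlations from products of entries observed in the same row. The impossibility result of Gonen et al. (2016) for one entry is a worst-case statement and is consistent with ours.

**Tomography with unknown directions.** The identity $y_{jt}=p_t(v_j)$ is the Helgason–Ludwig condition for the Radon transform. Goncharov (1988) recovers unknown unit directions in the plane from seven or more projections, and Basu & Bresler (2000) develop the planar uniqueness theory using moments. In this language, Theorem 2.1 counts the one-dimensional projections needed in $\mathbb R^r$ when both directions and scales are unknown. We know of no earlier such count for $r\ge3$.

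**Unpaired data.** Yao, Peng & Tsakiris (2021) show that a generic low-rank matrix is determined up to row order by its separately shuffled columns, and they express this through power sums. There all entries of each column are known, whereas we see a $1/d$ fraction. Sturma et al. (2023) recover a joint distribution from unpaired multivariate blocks, assuming independent non-Gaussian sources.

**Techniques.** The sliding argument in Lemma A.5 is in the spirit of Ådlandsvik's (1987) work on joins of varieties. Functions with vanishing projections are the classical "ghosts" of tomography (Louis, 1981). Dividing one space of polynomial values by another appears in Khuri-Makdisi (2004) and in attacks on algebraic codes (Couvreur et al., 2017).

## 6 Conclusion and Future Directions

Low rank generically lets one learn the correlations of columns that are never observed together. Three gaps remain. At the single value $d=\lceil D_r\rceil$ we prove finiteness and leave uniqueness open. The spectral estimator needs $r^{O(r)}$ columns, while the threshold is about $4^r$. Finally, the constant $\kappa$ is very large, and we do not bound $\gamma$ in terms of $r$. We report no experiments, and a practical method would need to use high moments more economically.

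## A Proofs

### A.1 Notation and standard facts

In Sections A.3 and A.4, and in the proof of Theorem 2.1(a,b), forms and points are complex. We view $P\in\mathcal P_L$ as a map $\mathbb C^r\to\mathbb C^L$, with $L\times r$ Jacobian $J_P$. The Zariski closure of its image is the irreducible variety $Z_P$. We write $\mathbb F=\mathbb C(z_1,\dots,z_r)$ and $T=r+2$. Since $\dim\mathcal P_L=\binom{r+L}{r}-1$, we have $\dim\mathcal P_T=2D_r+r^2$.

We use the following facts from Harris (1992). Polynomial images of constructible sets are constructible. A dominant map of irreducible varieties has generic fibers of dimension equal to the difference of the dimensions. If such a map is generically injective, it induces an isomorphism of function fields. All exceptional sets below are constructible, so a statement that holds for generic $x$ and then generic $y$ holds for generic $(x,y)$. A complex generic statement also holds for generic real parameters.

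We also use two perturbation bounds.

- *Davis–Kahan* (Yu et al., 2015, Theorem 2). Let $A,\hat A$ be symmetric, and let a block of consecutive eigenvalues of $A$ be separated from the rest by $g>0$. Orthonormal eigenvectors $Q,\hat Q$ with those indices satisfy $\|\hat QO-Q\|_F\le2^{3/2}\|\hat A-A\|_F/g$ for some orthogonal $O$.
- *Wedin (1973).* If $A,\hat A$ have equal rank, then $\|\hat A^+-A^+\|\le2\|\hat A^+\|\|A^+\|\|\hat A-A\|$ in operator norm.

Finally, we need
$$s_{r+2}\ \le\ D_r\ \le\ s_{r+2}+\binom{2r-2}{r}\ \le\ s_{r+3}.\tag{1}$$
To check this, put $b=\binom{2r+1}{r}$, so that $D_r-s_{r+2}=\frac b{r+2}-\frac{r^2+1}2$. This is nonnegative because $b\ge\binom{2r+1}3\ge\frac12(r+2)(r^2+1)$.

For $r=2,\dots,6$ the difference equals $0,\,2,\,12.5,\,53,\,196$, while $\binom{2r-2}r$ equals $1,\,4,\,15,\,56,\,210$. For $r\ge7$ we have $\binom{2r-2}{r}=\frac{r^2-1}{2(4r^2-1)}\,b\ge\frac b9\ge\frac b{r+2}$.

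The last inequality in (1) holds because $s_t-s_{t-1}=\binom{r+t-2}{t}$ is nondecreasing in $t$ and equals $\binom{2r-2}r$ at $t=r$.

### A.2 Proofs of the corollaries

*Proof of Corollary 2.3.* Sum the first bound of Theorem 2.2(b) over all entries, and apply Davis–Kahan with $g=\lambda_r$. ∎

*Proof of Corollary 2.4.* Change coordinates once so that the anchor rows of $V$ form a matrix with orthonormal columns. By Lemma A.9 below, $\|u_i\|\le\sqrt n$ and $\|v_j\|\le\gamma^{-1/2}$. The same lemma shows that, after a common rotation, $\hat v_j-v_j\to0$ in probability, at a rate independent of $j$. The construction below commutes with rotations, so we ignore this one.

For probability measures $\nu,\nu'$ on the ball of radius $\sqrt n$, define
$$\rho(\nu,\nu')=\sum_{j,t\ge1}2^{-j-t}\min\Big\{1,\Big|\int\langle u,v_j\rangle^t\,d(\nu-\nu')\Big|\Big\},$$
$$\hat\rho(\nu)=\sum_{j\le d}\sum_{t\ge1}2^{-j-t}\min\Big\{1,\Big|\int\langle u,\hat v_j\rangle^t\,d\nu-\hat y_{jt}\Big|\Big\}.$$
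Choose $\hat u_1,\dots,\hat u_m$ in the ball whose empirical measure $\hat\mu$ minimizes $\hat\rho$. Let $\hat X_{ij}$ be $\langle\hat u_i,\hat v_j\rangle$ clipped to $[-1,1]$.

Each $\hat y_{jt}$ has variance at most $d/m$. Comparing the two sums term by term gives $\sup_\nu|\hat\rho(\nu)-\rho(\nu,\mu)|\to0$ in probability. Since $\mu$ is itself a candidate, $\rho(\hat\mu,\mu)\to0$ in probability.

The function $\rho$ is continuous on a weakly compact space. If $\rho(\nu,\nu')=0$, then the hypothesis on the $v_j$ makes all moments agree, so $\nu=\nu'$. By compactness, the Wasserstein distance $W_2(\hat\mu,\mu)$ tends to zero in probability. For two $m$-point empirical measures this distance is attained by a permutation $\pi$, and
$$|\hat X_{ij}-X_{\pi(i),j}|\le\min\{2,\sqrt n\,\|\hat v_j-v_j\|\}+\gamma^{-1/2}\|\hat u_i-u_{\pi(i)}\| .$$
Square, average, and apply bounded convergence. ∎

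### A.3 Rigidity

**Lemma A.1.** *If $L\ge r+1$, a generic $P\in\mathcal P_L$ is separating, and $J_P$ has rank $r$ outside a set of dimension at most $r-2$.*

*Proof.* Having no common nonzero root is a Zariski open condition, and it holds when $p_t=z_t^t$ for $t\le r$.

For linearly independent $v,w$, the equation $P(v)=P(w)$ imposes $L$ independent linear conditions on $P$. Such triples $(P,v,w)$ therefore have dimension $\dim\mathcal P_L+2r-L<\dim\mathcal P_L+r$, so a generic pair $(P,v)$ belongs to none of them. If instead $w=cv$, then $p_1(w)=p_1(v)\ne0$ forces $c=1$.

For $v\ne0$, the linear map $P\mapsto J_P(v)$ is onto the $L\times r$ matrices. Those of rank below $r$ have codimension $L-r+1\ge2$. The corresponding pairs $(P,v)$ thus have codimension at least two, and so does their fiber over a generic $P$. The origin has dimension $0\le r-2$. ∎

**Lemma A.2.** *If $P\in\mathcal P_L$ is separating and $P'\in\mathcal P_L$ satisfies $Z_P\subseteq Z_{P'}$, then $P'=P\circ A$ for some $A\in GL_r(\mathbb C)$.*

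*Proof.* We have $\dim Z_P=r\ge\dim Z_{P'}$, so the two irreducible varieties coincide. Hence $p_t\mapsto p'_t$ defines an isomorphism $\phi:\mathbb C[P]\to\mathbb C[P']$ of the generated algebras. Since $P$ is generically injective, $\mathbb C[P]$ has fraction field $\mathbb F$, and $\phi$ extends to an embedding $\mathbb F\to\mathbb F$.

By the Nullstellensatz, the ideal $(p_1,\dots,p_L)$ contains all forms of degree at least some $k$. By induction on degree, the monomials of degree below $k$ generate $\mathbb C[z]$ as a $\mathbb C[P]$-module. So each $z_i$ is integral over $\mathbb C[P]$, and $a_i=\phi(z_i)$ is integral over $\mathbb C[P']\subseteq\mathbb C[z]$. As $\mathbb C[z]$ is integrally closed, $a=(a_1,\dots,a_r)$ is a polynomial map, and $P\circ a=P'$.

If $a$ had degree at least two, its top homogeneous part $\bar a\ne0$ would satisfy $P\circ\bar a=0$. This is impossible, because $P$ vanishes only at the origin. For the same reason, $P(a(0))=0$ gives $a(0)=0$. Thus $a$ is linear, and it is invertible because $\dim Z_{P'}=r$. ∎

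**Lemma A.3.** *Let $L\ge r+1$ and let $P\in\mathcal P_L$ be generic. The elements of $\mathcal P_L$ that can be written as $J_P\eta$ with $\eta\in\mathbb F^r$ form the $r^2$-dimensional space $\{J_P\,Az:A\in\mathbb C^{r\times r}\}$.*

*Proof.* Let $J_P\eta\in\mathcal P_L$. By Cramer's rule, $\eta$ is regular wherever $J_P$ has rank $r$. The poles of a non-polynomial rational function form a hypersurface, so Lemma A.1 shows that $\eta$ is polynomial. If $\eta_e$ is its part of degree $e$, then $\nabla p_t\cdot\eta_e$ has degree $t-1+e$. Hence $J_P\eta_e=0$ for $e\ne1$. Since $J_P$ is injective over $\mathbb F$, the vector $\eta$ is linear, and distinct $A$ give distinct elements. ∎

*Proof of Proposition 2.5.* Consider the pairs $(P',V)$ such that $P'$ is not of the form $P\circ A$ with $A$ invertible, yet $P(v_j)\in P'(\mathbb C^r)$ for all $j$. For fixed $P'$, Lemma A.2 confines each $v_j$ to a proper subvariety. These pairs therefore have dimension at most $\dim\mathcal P_L+(r-1)d<rd$, and a generic $V$ occurs in none.

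So any $(P',V')$ with the same marginal moments has $P'=P\circ A$. Then $P(Av'_j)=P(v_j)$, and separation gives $Av_j'=v_j$. The rowspaces agree, and so do the forms $x\mapsto p_t(V^Tx)$, whose coefficients give the joint moments.

Now let $\mu$ be Dirichlet with distinct parameters $\beta_i$. Its moment forms are positive multiples of those of a vector of independent Gamma variables with shapes $\beta_i$, whose cumulant forms are $(t-1)!\sum_i\beta_iv_i^t$. So $P(w)=P(v)$ implies $\sum_i\beta_iw_i^t=\sum_i\beta_iv_i^t$ for $0\le t\le2r$. By the Vandermonde determinant, $\sum_i\beta_i\delta_{w_i}=\sum_i\beta_i\delta_{v_i}$ as measures on $\mathbb C$. This gives $w=v$ both when $v=0$ and when $v$ has distinct coordinates. ∎

### A.4 Interpolation

**Lemma A.4.** *Let $P\in\mathcal P_T$ be generic. If $\xi\in\mathbb F^T$ is nonzero and $\sum_t\xi_t\nabla p_t=0$, then the complex vector space $\sum_t\xi_tS_t\subset\mathbb F$ has dimension at least $D_r$.*

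*Proof.* Suppose first that $\xi_T=0$. Then $(\xi_1,\dots,\xi_{r+1})$ spans the left kernel of the Jacobian of $(p_1,\dots,p_{r+1})$. By Lemma A.3, the map $\dot P\mapsto\xi\cdot\dot P$ on $\mathcal P_{r+1}$ has a kernel of dimension $r^2$. Its image has dimension $2D_r-s_T$, which is at least $D_r$ by (1).

Otherwise, rescale so that $\xi_T=1$. The space then contains $S_T$. This settles $r=2$, where $s_T=D_r$, so assume $r\ge3$. Define $\partial f=\det(\nabla p_1,\dots,\nabla p_{r-1},\nabla f)$. The relation among the gradients gives
$$\partial p_T=-\xi_{r+1}\,\partial p_{r+1}-\xi_r\,\partial p_r .\tag{2}$$
When $p_t=z_t^t$ for $t<r$, the operator $\partial$ is a nonzero monomial times $\partial/\partial z_r$, and its rank on $S_T$ is $s_{r+1}$. Its generic rank is thus at least $s_{r+1}\ge s_4>s_1+s_2$. For generic $p_T$ it follows that
$$\partial p_T\notin S_1\,\partial p_{r+1}+S_2\,\partial p_r .$$
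By (2), there is a $t\in\{r,r+1\}$ with $\xi_t\notin S_{T-t}$. In particular, $\xi_t\ne0$.

Suppose that $\xi_tq\in S_T$ for some nonzero $q\in S_t$. Then $\xi_t$ is a ratio of coprime forms whose degrees differ by $T-t$. Its denominator is nonconstant and divides every such $q$. Hence $\dim(\xi_tS_t\cap S_T)\le s_{t-1}$, and by (1),
$$\dim(S_T+\xi_tS_t)\ge s_T+s_t-s_{t-1}\ge s_T+\binom{2r-2}{r}\ge D_r.\qquad∎$$

**Lemma A.5.** *Let $d\ge D_r$, and let $P\in\mathcal P_T$ and $v_1,\dots,v_d$ be generic. If $\dot P\in\mathcal P_T$ satisfies $\dot P(v_j)\in\operatorname{im}J_P(v_j)$ for all $j$, then $\dot P=J_P\,Az$ for some matrix $A$.*

*Proof.* Let $\Xi$ be a $2\times T$ polynomial matrix whose rows are a basis over $\mathbb F$ of the left kernel of $J_P$. Put $H=\{\Xi\dot P:\dot P\in\mathcal P_T\}$. By Lemma A.3, $\Xi\dot P=0$ exactly when $\dot P$ has the claimed form, so $\dim H=2D_r$. The hypothesis on $\dot P$ makes $\Xi\dot P$ vanish at every $v_j$. It therefore suffices to show that no nonzero element of $H$ vanishes at $d$ generic points.

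For a tuple of points $x=(x_1,\dots,x_j)$, let $H(x)$ be the subspace of $H$ vanishing at all of them. Its minimum dimension $h_j$ is attained on a nonempty Zariski open set $\mathcal O_j$. We always have $h_{j+1}\ge h_j-2$, and $h_{j+1}\le h_j-1$ when $h_j>0$. We claim that $h_{j+1}=h_j-2$ whenever $h_j\ge2$. This gives $h_d=0$.

Suppose that $j$ is the first index where the claim fails. Then $h_j=2D_r-2j\ge2$ and $h_{j+1}=h_j-1\ge1$. For $x\in\mathcal O_j$, the space $H(x)$ spans a single line $\ell(x)\subset\mathbb F^2$. Otherwise two of its elements would have independent values at a generic further point, and the dimension would drop by two.

We show that $\ell(x)$ is generically constant; for $j=0$ there is nothing to show. Take a generic sequence $x_1,\dots,x_{2j}$, so that every window of $j$ consecutive points lies in $\mathcal O_j$. The spaces of two adjacent windows share a nonzero element, because $h_{j+1}\ge1$. Their lines are therefore equal. Sliding the window gives $\ell(x_1,\dots,x_j)=\ell(x_{j+1},\dots,x_{2j})$. Fixing the second half shows that $\ell(x)$ equals one line $\ell$ for all generic $x$.

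Let $H'=H\cap\ell$. For generic $x$, the elements of $H'$ vanishing at $x$ form the space $H(x)$, of dimension $h_j>0$. Each generic point lowers the dimension of a nonzero space by at least one, so $\dim H'\ge h_j+j=2D_r-j$.

Choose a nonzero $\zeta\in\mathbb F^2$ annihilating $\ell$, and put $\xi=\Xi^T\zeta\ne0$. Then
$$\dim\sum_t\xi_tS_t=\dim(\zeta\cdot H)=\dim H-\dim H'\le j<D_r,$$
which contradicts Lemma A.4. ∎

### A.5 Matching marginals

**Lemma A.6.** *Let $\mu$ be regular, and let $v_1,\dots,v_d$ be pairwise linearly independent. Suppose that real vectors $w_j\to v_j$ and real forms $q_t\to p_t$ satisfy $q_t(w_j)=p_t(v_j)$ for all $j$ and all $1\le t\le d-2$. Then, sufficiently near the limit, there is a probability density under which each $\langle u,w_j\rangle$ has the law that $\langle u,v_j\rangle$ has under $\mu$.*

*Proof.* Let $f$ be the density of $\mu$ and let $\Omega=\{f>0\}$. For a continuous compactly supported function $g$, let $R_wg$ be the density of the image of $g\,du$ under $u\mapsto\langle u,w\rangle$. It depends continuously on $w\ne0$ and $g$ in the uniform norm, as long as supports stay bounded. For $g\in C^1$, integration by parts gives
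$$R_w(\partial_eg)=\langle e,w\rangle\,(R_wg)' .\tag{3}$$

**Ends of the marginals.** Let $[a_j,b_j]$ be the range of $\langle\cdot,v_j\rangle$ on $\bar\Omega$. For small $\eta>0$, put
$$I_j=[a_j+\eta,\,b_j-\eta],\qquad C_j=\{u\in\bar\Omega:\langle u,v_j\rangle\notin(a_j+2\eta,\,b_j-2\eta)\}.$$
Each boundary point of $\Omega$ has only one supporting hyperplane. We can therefore fix $\eta$ so that the compact sets $C_j$ are pairwise disjoint and miss a fixed closed ball in $\Omega$. Choose a continuous partition of unity $\chi_1,\dots,\chi_d\ge0$ with $\chi_j=1$ on $C_j$.

Choose matrices $A_j\to I$ with $A_j^Tw_j=v_j$. Let $\tilde f$ be the sum over $l$ of the pushforwards of $\chi_lf$ under $A_l$. Then $\tilde f\ge0$ and $\tilde f\to f$ uniformly. Moreover,
$$R_{v_j}f-R_{w_j}\tilde f=\sum_{l\ne j}\Big[R_{v_j}(\chi_lf)-R_{A_l^Tw_j}(\chi_lf)\Big],$$
since the term $l=j$ cancels. Each remaining $\chi_lf$ vanishes on $C_j$. So this difference is eventually supported in $I_j$, and it tends to zero uniformly.

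**Low moments.** Fix a nonzero continuous $\psi_0\ge0$ supported in the ball. The map sending a polynomial $g$ of degree at most $d-2$ to the moments of $g\psi_0$ up to that order is a linear bijection, because its Gram matrix is positive definite. Hence there is a function $g_0=g\psi_0\to0$ such that $\tilde f+g_0$ has total mass one and moment forms $q_1,\dots,q_{d-2}$.

The residual $h_j=R_{v_j}f-R_{w_j}(\tilde f+g_0)$ is eventually supported in $I_j$ and tends to zero uniformly. Its moments of orders $0,\dots,d-2$ vanish. It is therefore the $(d-1)$th derivative of a function $H_j$ supported in $I_j$, and $H_j\to0$ in $C^{d-1}$.

**One marginal at a time.** The interval $I_j$ is a compact subset of the projection of $\Omega$, so we can fix $\psi_j\in C_c^\infty(\Omega)$ with $R_{v_j}\psi_j>0$ on $I_j$. Since $R_{w_j}\psi_j\to R_{v_j}\psi_j$ with all derivatives, the function
$$\varphi_j(u)=\psi_j(u)\,\frac{H_j}{R_{w_j}\psi_j}\big(\langle u,w_j\rangle\big)$$
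tends to zero in $C^{d-1}$, where the ratio is taken to be zero outside $I_j$. It satisfies $R_{w_j}\varphi_j=H_j$.

For $l\ne j$, choose bounded vectors $e_{jl}$ with $\langle e_{jl},w_l\rangle=0$ and $\langle e_{jl},w_j\rangle=1$. Put $g_j=\big(\prod_{l\ne j}\partial_{e_{jl}}\big)\varphi_j$. By (3), $R_{w_j}g_j=h_j$, and $R_{w_l}g_j=0$ for $l\ne j$.

The function $\tilde f+g_0+g_1+\dots+g_d$ thus has all the required marginals. The corrections tend to zero uniformly and are supported in a fixed compact subset of $\Omega$, on which $f$ is bounded below. So this function is eventually nonnegative. ∎

### A.6 The spectral estimator

**Lemma A.7.** *For $N=6r^5$, condition (G1) holds for generic forms.*

*Proof.* The condition says that two matrices have full rank, so one example suffices. For $i\le r$, take $p_{2i-1}=z_i^{2i-1}$ and $p_{2i}=z_i^{2i}$. Give each ordered pair $i\ne j$ its own degree $t\in(2r,r^2+r]$, and set $p_t=z_iz_j^{t-1}$.

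A monomial of degree at least $N$ contains some $z_j$ to a power at least $6r^4$. For each $i\ne j$, divide by $p_{2i}$ until the exponent of $z_i$ is below $2r$, and remove the remaining copies of $z_i$ using the form $z_iz_j^{t-1}$. This uses at most $r\cdot2r\cdot2r^2=4r^4$ copies of $z_j$. What remains is $z_j^e$ with $e\ge2r^4\ge(2j)^2$. Such an $e$ is a nonnegative integer combination of $2j-1$ and $2j$. Every monomial of degree $N$ or $N+1$ is therefore a product of the $p_t$. ∎

From now on, $\alpha=1$ and $X$ is generating.

**Lemma A.8.** *On exact moments, $\ker M$ is the column span of the anchor rows of $V$. If $X=UV^T$ is factored so that these rows equal $B$, then steps 2 and 3 return $\Sigma=\frac1mU^TU$ and the true $v_j$.*

*Proof.* For a form $f$, write $\mathbf f=(f(v_l))_{l\le n}$. For a sequence $c=(t_1,\dots,t_k)$ of positive integers, write $|c|=\sum_it_i$ and $p_c=\prod_ip_{t_i}$. Unrolling the recursion gives
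$$K_\ell(y_j,y_l)=\sum_{|c|=\ell}p_c(v_j)\,p_c(v_l),\qquad G_\ell=\sum_{|c|=\ell}\mathbf p_c\mathbf p_c^T .$$
By (G1) and (G2), the range of $G_{N+1}$ is $\{\mathbf g:g\in S_{N+1}\}$ and has dimension $s_{N+1}$. So $\Pi$ projects onto this space, and
$$x^TMx=\sum_{|c|=N}\|(I-\Pi)(x\odot\mathbf p_c)\|^2 .$$
This vanishes when $x=\mathbf f$ for a linear form $f$.

Conversely, let $Mx=0$. By (G1), for each $i\le r$ there is a $g_i\in S_{N+1}$ with $g_i(v_l)=x_l\,(v_l)_i^N$ at every anchor. The form $z_i^Ng_1-z_1^Ng_i$ has degree $2N+1$ and vanishes at the anchors, so it is zero. By unique factorization, $g_i=fz_i^N$ for one linear form $f$ and all $i$. Since every anchor is nonzero, $x=\mathbf f$. This identifies the kernel, which has dimension $r$ by (G2).

The matrix $\frac1mU^TU$ has zero residual in step 2, and it is the unique minimizer by (G2).

For step 3, fix $j$. By (G2), there is a $\beta\in\mathbb R^n$ with $g(v_j)=\mathbf g^T\beta$ for all $g\in S_{N+1}$. Then $k_j=G_{N+1}\beta$, so
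$$\mathbf g^TG_{N+1}^+k_j=\mathbf g^T\Pi\beta=g(v_j).$$
The $i$th column of $\Lambda B$ is $\mathbf g$ for $g=p_2^{N/2}z_i$. Dividing by $y_{j2}^{N/2}=p_2(v_j)^{N/2}$ returns $v_j$. If $y_{j2}=0$, then $v_j=0$. ∎

Fix the factorization of Lemma A.8. Put $\omega=n/\gamma\ge2$ and $\sigma_j=\sqrt{y_{j2}}\le1$. Define the relative errors
$$\epsilon_j=\max_{t\le N+1}\frac{|\hat y_{jt}-y_{jt}|}{\sigma_j^t},\qquad\epsilon=\max_{l\le n}\epsilon_l .$$
A zero column is estimated exactly, and we set $\epsilon_j=0$ for it. Hats denote the quantities computed from $\hat y$.

**Lemma A.9.** *We have $\|u_i\|\le\sqrt n$, $\|v_j\|\le\gamma^{-1/2}$, and $\mathbb E\epsilon_j^2\le(N+1)\,\omega^{N+1}d/m$. There are a universal constant $c_1$ and a random orthogonal matrix $O$ such that, for every $j$ with $\epsilon+\epsilon_j\le\omega^{-c_1N}$,*
$$\|O^T\hat\Sigma O-\Sigma\|+\|O^T\hat v_j-v_j\|\le\omega^{c_1N}(\epsilon+\epsilon_j).$$

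*Proof.* Since $B$ has orthonormal columns, $u_i=B^T(X_{il})_{l\le n}$. Hence $\|u_i\|\le\sqrt n$ and $\gamma I\preceq\Sigma\preceq nI$. It follows that $\|v_j\|\le\sigma_j/\sqrt\gamma$ and $|X_{ij}|\le\sqrt\omega\,\sigma_j$. So $\hat y_{jt}/\sigma_j^t$ is a sum of $m$ independent terms, with
$$\text{each term at most }\ \omega^{t/2}\,\frac dm\ \text{ in absolute value, and total variance at most }\ \omega^t\,\frac dm.\tag{4}$$
Summing the variances over $t$ bounds $\mathbb E\epsilon_j^2$.

For the last claim, write $a\lessapprox b$ for $a\le\omega^{CN}b$ with $C$ universal. We take $c_1$ large enough that each matrix perturbation below is at most $\gamma/4$.

For $\ell\le N+1$, the kernel $K_\ell$ is a sum of at most $2^\ell$ monomials of degree at most $2\ell$. The exact and estimated anchor moments lie in $[-2,2]$. Hence $\|G_\ell\|\lessapprox1$ and $\|\hat G_\ell-G_\ell\|\lessapprox\epsilon$. Davis–Kahan gives $\|\hat\Pi-\Pi\|\lessapprox\epsilon$, and so $\|\hat M-M\|\lessapprox\epsilon$. The matrix $\hat\Pi\hat G_{N+1}$ has the same rank as $G_{N+1}$, so Wedin's bound gives
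$$\|(\hat\Pi\hat G_{N+1})^+-G_{N+1}^+\|\lessapprox\epsilon .$$

Applying Davis–Kahan to $M$ gives $\|\hat BO-B\|\lessapprox\epsilon$ for some orthogonal $O$. Replacing $\hat B$ by $\hat BO$ replaces $\hat\Sigma$ by $O^T\hat\Sigma O$ and $\hat v_j$ by $O^T\hat v_j$, so assume $O=I$. Step 2 is a consistent linear system with smallest singular value at least $\gamma$, whose matrix and right side are perturbed by $\lessapprox\epsilon$. Hence $\|\hat\Sigma-\Sigma\|\lessapprox\epsilon$.

In step 3, dividing the $t$th moment of column $j$ by $\sigma_j^t$ for every $t$, with the anchor quantities held fixed, divides the output by $\sigma_j$. The rescaled exact moments are at most $\omega^{t/2}$ in absolute value, and the second equals $1$. The rescaled estimates are within $\epsilon_j$ of them. Every monomial in $k_j$ has total weight $N+1$ in these moments. So each factor in the rescaled formula has norm $\lessapprox1$ and error $\lessapprox\epsilon+\epsilon_j$. Multiplying back by $\sigma_j\le1$ proves the claim. ∎

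### A.7 Proofs of the theorems

*Proof of Theorem 2.1(b).* Let $\Phi(P,V)=(P(v_j))_{j\le d}$ for $P\in\mathcal P_T$. The group $GL_r(\mathbb C)$ acts by $(P,v_j)\mapsto(P\circ A,A^{-1}v_j)$. This action preserves $\Phi$, the rowspace, and the joint moments. It therefore suffices to show that the fiber of $\Phi$ through a generic point consists of finitely many orbits.

Let $\Gamma$ be the irreducible hypersurface $\det(v_1,\dots,v_r)=0$, and let $\mathcal A$ be the affine space on which $v_1,\dots,v_r$ are the standard basis. The complement of $\Gamma$ is isomorphic to $\mathcal A\times GL_r(\mathbb C)$.

A vector in the kernel of the derivative of $\Phi$ satisfies $\dot P(v_j)+J_P(v_j)\dot v_j=0$ for all $j$. At a generic point, Lemmas A.5 and A.1 give $\dot P=J_P\,Az$ and $\dot v_j=-Av_j$. If $\dot v_1=\dots=\dot v_r=0$, then $A=0$. Hence $\Phi|_{\mathcal A}$ is generically an immersion. Its image has dimension $\dim\mathcal A$, and its generic fibers are finite.

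Since $d>r$, a generic point of $\Gamma$ has $V$ of rank $r$, so its orbit has dimension $r^2$. Thus $\dim\Phi(\Gamma)\le\dim\Gamma-r^2=\dim\mathcal A-1$. The fiber through a generic point therefore misses $\Gamma$ and meets $\mathcal A$ in finitely many points. ∎

*Proof of Theorem 2.1(a).* Apply the preceding proof to the first $d-1\ge D_r$ columns. It leaves finitely many candidates $P'$ up to linear changes of coordinates. For each candidate not equivalent to $P$, Lemmas A.1 and A.2 give $Z_P\not\subseteq Z_{P'}$. So $P(v_d)\notin Z_{P'}$ for generic $v_d$, which eliminates that candidate. Hence $P'=P\circ A$, and separation gives $Av'_j=v_j$ for all $j$. The fiber is a single orbit.

For estimation, let $\theta$ be the real point of $\mathcal A$ representing the truth. It is the only preimage of $\Phi(\theta)$ in $\mathcal A$, and $\Phi|_{\mathcal A}$ is an immersion there. On any compact set of real points containing $\theta$, we thus have $\|\theta'-\theta\|\le C\|\Phi(\theta')-\Phi(\theta)\|$ for some $C$. A minimizer $\hat\theta$ of $\|\Phi(\theta')-\hat y\|$ over that set satisfies
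$$\|\hat\theta-\theta\|\le2C\|\hat y-\Phi(\theta)\|=O_P(m^{-1/2}).$$
The projection onto the rowspace and the joint moments are smooth functions of $\theta$. ∎

*Proof of Theorem 2.1(c).* Consider the convex function
$$E(x)=\sum_{t\ge1}\max\{x-s_t,0\}-r(x-r).$$
It vanishes at $x=r$ and has slope $1-r<0$ just to the right. By (1),
$$E(D_r)=(r+2)D_r-(2D_r+r^2)-r(D_r-r)=0 .$$
Hence $E(d)<0$. Let $\tau$ be the largest $t$ with $s_t<d$. By (1), $\tau\le r+2$.

Hold $w_j=v_j$ fixed for $j\le r$, and consider the real map
$$(q_1,\dots,q_\tau,w_{r+1},\dots,w_d)\mapsto(q_t(w_j))_{t\le\tau,\,j\le d}.$$
The dimension of its domain exceeds that of its target by $-E(d)>0$. At a generic $(P,V)$ its Jacobian has maximal rank, so the rank is locally constant. By the constant rank theorem, the fiber contains a smooth injective curve through the true parameters.

For $W=(w_j)_j$ near a generic $V$, evaluation $S_t\to\mathbb R^d$ is injective for $t\le\tau$ and surjective for $\tau<t\le d-2$. By injectivity, $W$ determines the point on the curve, so the matrices $W$ along it are distinct. Their first $r$ rows are fixed and independent, so their column spans are distinct too. By surjectivity, we can also choose $q_t\to p_t$ with $q_t(w_j)=p_t(v_j)$ for $\tau<t\le d-2$.

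Lemma A.6 now gives, for every $W$ on the curve close enough to $V$, a model with column factors $W$ and exactly the same marginals. Its row factors have a density, so it has rank $r$. The law of each observation depends only on the marginals. ∎

*Proof of Theorem 2.2.* Part (a) follows from Lemma A.7 and the fact that no nonzero form of degree at most $2N+1$ vanishes at $s_{2N+1}$ generic points. Also, $s_{2N+1}\le(2N+2)^{r-1}=r^{O(r)}$.

For part (b), we claim that for a universal constant $c_2$,
$$|\hat\Theta_{jl}-\Theta^*_{jl}|\le\omega^{c_2N}(\epsilon+\epsilon_j+\epsilon_l).\tag{5}$$
If $\epsilon+\epsilon_j+\epsilon_l\le\omega^{-c_1N}$, this follows from Lemma A.9, since $\Theta^*_{jl}=v_j^T\Sigma v_l$ and clipping cannot increase the error. Otherwise it holds because the left side is at most $2$. Squaring (5) and using $\epsilon^2\le\sum_{l\le n}\epsilon_l^2$ gives the bound in expectation.

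For the tail bound, we may assume $m\ge d(\log d+\delta)$, since otherwise clipping makes it trivial. Condition (G2) implies $N+1\le n\le d$, so at most $d^2$ moments are used. Bernstein's inequality with (4) and a union bound show that, with probability at least $1-e^{-\delta}$,
$$\max_j\epsilon_j\le C\,\omega^{(N+1)/2}\sqrt{\frac{d(\log d+\delta)}{m}}$$
for a universal constant $C$. Substituting this into (5) completes the proof. ∎
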